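\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\setcond}[2]{\left\{ #1 \,:\, #2 \right\}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\Flt}{\operatorname{Flt}}
\newcommand{\corn}{\operatorname{Cor}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Approximation of corner polyhedra by tilting facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
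\maketitle

\begin{abstract}
Averkov, Basu, and Paat proved that intersection cuts from lattice-free polyhedra in $\R^n$ with at most $i$ facets approximate all corner polyhedra within a factor depending only on $n$ if and only if $i>2^{n-1}$. We give a short, self-contained proof of this theorem. The approximating polyhedron is written down explicitly: keep at most $2^{n-1}$ of the given inequalities, tilt all of them by the same linear function, and add one more. This also lowers the factor from $4\Flt(n)$ to $\Flt(n)+1$, where $\Flt(n)$ is the flatness constant. Inapproximability is checked directly on an explicit instance, with no compactness argument. The same two lemmas prove the companion theorem for a fixed fractional vertex with denominator $q$. There the threshold is $i>n$, and the factor drops from $4^{n-1}q\Flt(n)$ to $(q+n-2)\Flt(n)$.
\end{abstract}

\section{Introduction}

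Let $R=(r_1,\ldots,r_k)$ be a real $n\times k$ matrix and let $f\in\R^n\setminus\Z^n$. For rational data, the set
\[
\textstyle \corn(R,f):=\conv\setcond{s\in\R^k_{\ge0}}{f+\sum_{j=1}^k s_jr_j\in\Z^n}
\]
is called the \emph{corner polyhedron}. It is the version of Gomory's relaxation \cite{Gomory} in which the non-basic variables are continuous.

Valid inequalities for $\corn(R,f)$ come from a construction of Balas \cite{Balas}. An $n$-dimensional closed convex set $B\subseteq\R^n$ is \emph{lattice-free} if $\intr(B)\cap\Z^n=\emptyset$. When $f\in\intr(B)$, the \emph{gauge function} $\psi_{B-f}(r):=\inf\setcond{\lambda>0}{r\in\lambda(B-f)}$ defines the \emph{intersection cut}
\[
\textstyle C_B(R,f):=\setcond{s\in\R^k_{\ge0}}{\sum_{j=1}^k s_j\psi_{B-f}(r_j)\ge1}.
\]
When $f\notin\intr(B)$, one puts $C_B(R,f):=\R^k_{\ge0}$. The \emph{closure} associated with a family $\cB$ of lattice-free sets is $C_\cB(R,f):=\bigcap_{B\in\cB}C_B(R,f)$.

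\begin{definition}[$\cL_*^n$, $\cL_i^n$, and $i$-hedral closures \cite{ABP}]
The lattice-free polyhedra in $\R^n$ form the family $\cL_*^n$, and those with at most $i$ facets form the family $\cL_i^n$. The set $C_{\cL_i^n}(R,f)$ is the $i$-hedral closure.
\end{definition}

For rational data one has $C_{\cL_*^n}(R,f)=\corn(R,f)$, see \cite{Zambelli}. The cost of evaluating a gauge function grows with the number of facets, which raises two questions.

\begin{question}\label{q:one}
For which $i$ is there a factor $\alpha$, depending only on $n$, such that $C_{\cL_i^n}(R,f)\subseteq\frac1\alpha C_{\cL_*^n}(R,f)$ for all $R$ and $f$?
\end{question}

\begin{question}\label{q:two}
How does the answer change if $f$ is rational and $\alpha$ may depend on $f$?
\end{question}

For $n=2$, Basu, Bonami, Cornu\'ejols, and Margot \cite{BBCM} showed that triangles give the factor $2$ and that splits give no constant factor. Awate, Cornu\'ejols, Guenin, and Tun\c{c}el \cite{ACGT} improved $2$ to $1.5$. Averkov, Basu, and Paat \cite{ABP} answered both questions in every dimension. A variant of their upper bound for Question~\ref{q:two}, with the same factor and by the same method, appears in \cite[Lemma~2.9]{BS}. We know of no other proofs in general dimension. The purpose of this paper is to give simpler proofs of both answers.

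\medskip
\textbf{Notation and terminology.} We mostly keep the notation of \cite{ABP}. We write $[m]:=\{1,\ldots,m\}$, and $e_1,\ldots,e_n$ is the standard basis of $\R^n$. The segment joining $x$ and $y$ is $[x,y]$. The phrase ``for all $R$'' refers to all real matrices with $n$ rows and any positive number of columns. The \emph{denominator} of $f\in\Q^n$ is the least positive integer $q$ with $qf\in\Z^n$.

\section{Summary of results}

As in \cite{ABP,ACGT}, two families $\cB$ and $\cL$ of lattice-free sets are compared through
\begin{align*}
\rho_f(\cB,\cL)&:=\inf\setcond{\alpha>0}{C_\cB(R,f)\subseteq\tfrac1\alpha C_\cL(R,f)\ \text{ for all }R},\\
\rho(\cB,\cL)&:=\sup\setcond{\rho_f(\cB,\cL)}{f\in\R^n\setminus\Z^n}.
\end{align*}
The next two theorems answer Questions~\ref{q:one} and~\ref{q:two}. The flatness constant $\Flt(n)\ge1$ is defined in Section~\ref{sec:lf}.

\begin{theorem}\label{thm:main}
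Let $2\le i\le2^n$. If $i\le2^{n-1}$, then $\rho(\cL_i^n,\cL_{i+1}^n)=\infty$. If $i>2^{n-1}$, then
\[
\rho(\cL_i^n,\cL_*^n)\le\Flt(n)+1<4\Flt(n).
\]
\end{theorem}

\begin{theorem}\label{thm:fixed}
Let $2\le i\le2^n$, and let $f\in\Q^n\setminus\Z^n$ have denominator $q$. If $i\le n$, then $\rho_f(\cL_i^n,\cL_{i+1}^n)=\infty$. If $i>n$, then
\[
\rho_f(\cL_i^n,\cL_*^n)\le(q+n-2)\Flt(n)<4^{n-1}q\Flt(n).
\]
\end{theorem}

With the right-most bounds, these are the two main results of \cite{ABP}, stated there as Theorems~2 and~3. We now say what we take from that paper and what we replace.

For the upper bounds we follow the plan of \cite[Section~5]{ABP}. One shrinks a lattice-free set until it meets at most one lattice hyperplane orthogonal to a flat direction, and treats that hyperplane in dimension $n-1$. Adding the two neighboring lattice hyperplanes as facets then gives a polyhedron with one facet too many. The difficulty is to save this facet. In \cite{ABP}, a simplex is extracted from the cross-section by Carath\'eodory's theorem and extended to a truncated cone. A pyramid is then fitted between the truncated cone and a smaller copy of it, at the cost of a factor $4$. We replace this construction by Lemma~\ref{lem:tilt}, which substitutes $g_j(x)\ge\pm x_n$ for the inequalities $g_j(x)\ge0$. Tilting facets is a familiar device in the plane, see for example \cite[Section~3]{BBCM} and \cite{BHK}. The new point is that one fixed tilt, applied to all the inequalities at once, saves the facet in every dimension.

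The lower bounds in \cite{ABP} are deduced from a ``one-for-all'' theorem, which reduces approximation by a closure to approximation by a single cut. Its proof and application use a metric on convex sets, polarity, Blaschke's selection theorem, and the closedness of $\cL_i^n$ in that metric. We neither use nor reprove that theorem. Instead, Lemma~\ref{lem:segments} takes the points that occur in the pigeonhole argument of \cite[Section~6]{ABP} and makes them the rays of an instance. The all-ones vector, a multiple of which is used with other rays in \cite[Section~4]{ABP}, then witnesses the gap. The same pigeonhole principle underlies the hiding sets of Kaibel and Weltge \cite{KW}. Our examples are variants of the flat pyramids and simplices of \cite{ABP}. Describing them by inequalities removes the computation of cross-sections, the induction, and the separate treatment of unbounded sets.

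Apart from standard facts on convex sets and unimodular matrices, the only result used without proof is that $\Flt(n)$ is finite. In particular, we do not need the existence or the structure of maximal lattice-free sets. Section~\ref{sec:approx} contains the upper bounds and Section~\ref{sec:inapprox} the lower bounds. A reader interested only in Theorem~\ref{thm:main} can skip Propositions~\ref{prop:upper-fixed} and~\ref{prop:lower-fixed}.

\section{Basic material}

\subsection{Lattice-free sets}\label{sec:lf}

For nonempty $X\subseteq\R^n$ and $u\in\R^n$, let $w(X,u):=\sup_{x,y\in X}u\cdot(x-y)$. The \emph{lattice width} of $X$ is the infimum of $w(X,u)$ over $u\in\Z^n\setminus\{0\}$. The \emph{flatness constant} $\Flt(n)$ is the supremum of the lattice widths of lattice-free sets in $\R^n$. Khinchine's flatness theorem states that $\Flt(n)<\infty$, see \cite[Chapter~VII]{Barvinok}. (The recent preprint \cite{WX} gives $\Flt(n)<2n$; we do not use this.) One has $\Flt(1)=1$, and passing from $B$ to $B\times\R$ shows that $\Flt(n)$ is nondecreasing in $n$.

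A \emph{unimodular transformation} is a map $x\mapsto Ux+v$ with $U\in\mathrm{GL}_n(\Z)$ and $v\in\Z^n$. Applying it to $B$ and $f$, and replacing $R$ by $UR$, does not change $C_B(R,f)$. It also preserves the families $\cL_i^n$ and the denominator of $f$. A lattice-free set $L$ contains a ball, so its lattice width is attained, necessarily at a primitive vector. That vector is the last row of a matrix in $\mathrm{GL}_n(\Z)$. Thus, after a unimodular transformation,
\begin{equation}\label{eq:flat}
w(L,e_n)\le\Flt(n).
\end{equation}

We also need the theorem of Doignon, Bell, and Scarf \cite{Doignon,Bell,Scarf}. For completeness we include the classical parity proof, compare \cite[Section~16.5]{Schrijver}.

\begin{lemma}\label{lem:doignon}
Let $g_1,\ldots,g_m$ be affine functions on $\R^d$, where $d\ge0$. If the system $g_1>0,\ldots,g_m>0$ has no solution in $\Z^d$, then some subsystem of at most $2^d$ inequalities has none.
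\end{lemma}

\begin{proof}
We may assume that no inequality can be dropped. For each $j$, take an integer point $y_j$ satisfying all inequalities but the $j$-th, and let $S:=\Z^d\cap\conv\{y_1,\ldots,y_m\}$. For $j=1,\ldots,m$ in turn, let $z_j$ maximize $g_j$ among the points of the finite set $S$ at which all the other current functions are positive, and replace $g_j$ by $g_j-g_j(z_j)$. After each step the system still has no solution in $S$. Hence the subtracted constants are nonpositive, the functions never decrease, and $y_j$ is a candidate in step $j$. At the end, $g_j(z_j)=0$ and $g_l(z_j)>0$ for $l\ne j$. If $m>2^d$, two of the points $z_j$ are congruent modulo $2$. Their midpoint is then a solution in $S$, a contradiction.
\end{proof}

\subsection{Basic properties of cuts and closures}

Let $g_1,\ldots,g_m$ be affine functions that are positive at $f$. Then
\[
L=\setcond{x\in\R^n}{g_j(x)\ge0\ \ \forall j\in[m]}
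\]
is an $n$-dimensional polyhedron with at most $m$ facets, and its interior is given by the strict inequalities. Conversely, a polyhedron with $m$ facets and with $f$ in its interior has such a description, and one can scale it so that $g_j(f)=1$ for all $j$. For $\mu>0$ we write $L_\mu:=f+\mu(L-f)$; the center $f$ will be clear from the context. Then
\begin{equation}\label{eq:shrink}
L_\mu=\setcond{x}{\psi_{L-f}(x-f)\le\mu}=\setcond{x}{g_j(x)\ge(1-\mu)g_j(f)\ \ \forall j\in[m]}.
\end{equation}

\begin{lemma}\label{lem:contain}
Let $f\in\R^n\setminus\Z^n$ and $\alpha>0$. Suppose that, for every $L\in\cL_*^n$ with $f\in\intr(L)$, some $B\in\cL_i^n$ contains $L_{1/\alpha}$. Then $\rho_f(\cL_i^n,\cL_*^n)\le\alpha$.
\end{lemma}

\begin{proof}
The inclusion $L_{1/\alpha}\subseteq B$ gives $\psi_{B-f}\le\alpha\psi_{L-f}$, and so $C_B(R,f)\subseteq\frac1\alpha C_L(R,f)$ for all $R$. Sets $L$ with $f\notin\intr(L)$ cut nothing off.
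\end{proof}

\section{Approximability results}\label{sec:approx}

\subsection{Tilting facets}

The following lemma turns $m$ inequalities that exclude the integer points of one hyperplane into $m+1$ inequalities that exclude all integer points.

\begin{lemma}\label{lem:tilt}
Let $f\in\R^n$ satisfy $|f_n|<1$. Let $g_1,\ldots,g_m$ be affine functions with $g_j(f)=1$ such that the system $g_1>0,\ldots,g_m>0$ has no solution in $\Z^{n-1}\times\{0\}$. Then at least one of the two polyhedra
\[
B^{\pm}:=\setcond{x\in\R^n}{-1\le\pm x_n\le g_j(x)\ \ \forall j\in[m]}
\]
belongs to $\cL_{m+1}^n$.
\end{lemma}

\begin{proof}
Each polyhedron is given by $m+1$ inequalities that are strict at $f$. Suppose that there are integer points $z^+\in\intr(B^+)$ and $z^-\in\intr(B^-)$. We have $-1<z^+_n<g_j(z^+)$ for all $j$, and the hypothesis excludes $z_n^+=0$. Hence $z^+_n\ge1$ and $g_j(z^+)>1$ for all $j$. In the same way, $z^-_n\le-1$ and $g_j(z^-)>1$ for all $j$.

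The segment $[z^-,z^+]$ therefore contains a point $f+r$ with $r_n=0$, and $g_j(f+r)>1=g_j(f)$ for all $j$. Thus every $g_j(\lambda r)$ tends to $+\infty$ as $\lambda\to+\infty$. Rounding the coordinates of $\lambda r$ down changes these values by a bounded amount. For large $\lambda$, this gives a point of $\Z^{n-1}\times\{0\}$ at which all $g_j$ are positive, a contradiction.
\end{proof}

\subsection{On the approximability of $i$-hedral closures}

\begin{proposition}\label{prop:upper}
If $i>2^{n-1}$, then $\rho(\cL_i^n,\cL_*^n)\le\Flt(n)+1$.
\end{proposition}

\begin{proof}
Let $\alpha:=\Flt(n)+1$, $L\in\cL_*^n$, and $f\in\intr(L)$. By Lemma~\ref{lem:contain}, we need a member of $\cL_i^n$ that contains $L_{1/\alpha}$. We may assume \eqref{eq:flat}, so that $w(L_{1/\alpha},e_n)\le1-\frac1\alpha$. If $x_n$ takes no integer value on $L_{1/\alpha}$, then $L_{1/\alpha}$ lies in a split $\R^{n-1}\times[t,t+1]\in\cL_2^n$ with $t\in\Z$, and we are done. Otherwise, after an integer translation, $x_n$ takes the value $0$ on $L_{1/\alpha}$.

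Describe $L$ by inequalities $g_j\ge0$ with $g_j(f)=1$. By Lemma~\ref{lem:doignon}, we can select $m\le2^{n-1}$ of them, say the first $m$, such that $g_1>0,\ldots,g_m>0$ has no solution in $\Z^{n-1}\times\{0\}$. The width bound and \eqref{eq:shrink} give
\[
|x_n|\le1-\tfrac1\alpha\le g_j(x)\qquad\text{for all }x\in L_{1/\alpha}\text{ and }j\in[m].
\]
Hence $|f_n|<1$, and $L_{1/\alpha}$ lies in both polyhedra $B^\pm$ of Lemma~\ref{lem:tilt}. One of them belongs to $\cL_{m+1}^n\subseteq\cL_i^n$.
\end{proof}

For a fixed rational $f$, induction on the dimension takes the place of Lemma~\ref{lem:doignon}.

\begin{proposition}\label{prop:upper-fixed}
Let $f\in\Q^n\setminus\Z^n$ have denominator $q$. If $i>n$, then $\rho_f(\cL_i^n,\cL_*^n)\le(q+n-2)\Flt(n)$.
\end{proposition}

\begin{proof}
Let $\alpha:=(q+n-2)\Flt(n)$, and let $L\in\cL_*^n$ have $f$ in its interior. We show by induction on $n$ that a member of $\cL_{n+1}^n$ contains $L_{1/\alpha}$. The assertion then follows from Lemma~\ref{lem:contain}. For $n=1$ we have $\alpha=q-1\ge1$, and $L$ itself will do.

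Let $n\ge2$ and assume \eqref{eq:flat}. Then $|x_n-f_n|\le\Flt(n)/\alpha\le1/q$ on $L_{1/\alpha}$. If $f_n\notin\Z$, the distance from $f_n$ to $\Z$ is at least $1/q$, so $L_{1/\alpha}$ lies in the split $\R^{n-1}\times[\lfloor f_n\rfloor,\lceil f_n\rceil]$. Otherwise, after an integer translation, $f=(f',0)$, where $f'$ has denominator $q$.

The section $L':=\setcond{y}{(y,0)\in L}$ is a lattice-free polyhedron in $\R^{n-1}$ with $f'$ in its interior. Put $\beta:=\alpha-\Flt(n)\ge(q+n-3)\Flt(n-1)>0$. By induction, $f'+\frac1\beta(L'-f')$ lies in a lattice-free polyhedron
\[
D=\setcond{y\in\R^{n-1}}{a_j(y-f')\le1\ \ \forall j\in[m]},
\]
where $m\le n$ and the functions $a_j$ are linear. The inclusion means that $a_j(y)\le\beta\psi_{L-f}(y,0)$ for all $y$. Since $\psi_{L-f}$ is sublinear, the Hahn--Banach theorem gives a linear function $b_j\le\beta\psi_{L-f}$ on $\R^n$ with $b_j(y,0)=a_j(y)$.

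Let $g_j(x):=1-b_j(x-f)$. These functions satisfy the hypotheses of Lemma~\ref{lem:tilt}, because $D$ is lattice-free. By \eqref{eq:shrink},
\[
|x_n|\le\frac{\Flt(n)}{\alpha}=1-\frac\beta\alpha\le g_j(x)\qquad\text{for all }x\in L_{1/\alpha}\text{ and }j\in[m].
\]
So $L_{1/\alpha}$ lies in both polyhedra $B^\pm$, and one of them belongs to $\cL_{n+1}^n$.
\end{proof}

\section{On the inapproximability of $i$-hedral closures}\label{sec:inapprox}

Both lower bounds come from the following lemma.

\begin{lemma}\label{lem:segments}
Let $i\ge2$, $L\in\cL_{i+1}^n$, $f\in\intr(L)$, and $\mu>0$. Suppose that $z_0,\ldots,z_i\in\Z^n$ and that each segment $[z_j,z_k]$ with $j<k$ contains a point $p_{jk}\in L_\mu$. Then
\[
\rho_f(\cL_i^n,\cL_{i+1}^n)\ge\frac{2}{\mu\, i(i+1)}.
\]
\end{lemma}

\begin{proof}
Let $R$ have the $\binom{i+1}{2}$ columns $p_{jk}-f$, and let $\mathbf 1$ be the all-ones vector. Consider $B\in\cL_i^n$ with $f\in\intr(B)$. The complement of $\intr(B)$ contains $\Z^n$ and is a union of at most $i$ closed half-spaces. One of them contains two points $z_j,z_k$ with $j<k$, and hence contains $p_{jk}$. So $\psi_{B-f}(p_{jk}-f)\ge1$. As gauge functions are nonnegative, it follows that $\mathbf 1\in C_{\cL_i^n}(R,f)$.

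If $C_{\cL_i^n}(R,f)\subseteq\frac1\alpha C_{\cL_{i+1}^n}(R,f)$, then $\alpha\mathbf 1\in C_L(R,f)$, and \eqref{eq:shrink} gives
\[
1\le\alpha\sum_{j<k}\psi_{L-f}(p_{jk}-f)\le\alpha\mu\binom{i+1}{2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
If $2\le i\le2^{n-1}$, then $\rho(\cL_i^n,\cL_{i+1}^n)=\infty$.
\end{proposition}

\begin{proof}
As in \cite[Lemma~8]{ABP}, take $i$ pairwise disjoint nonempty faces $F_1,\ldots,F_i$ of the cube $[0,1]^{n-1}$ that cover its vertices. To obtain them, start with the cube and, $i-1$ times, replace a face of positive dimension by two opposite facets of it. Choose a vertex $v_l$ of each $F_l$, and define
\[
h_l(y):=\sum_{\nu\,:\,y_\nu=0\text{ on }F_l}y_\nu\ +\sum_{\nu\,:\,y_\nu=1\text{ on }F_l}(1-y_\nu)\qquad(y\in\R^{n-1}).
\]
These functions are nonnegative on the cube and have two further properties.
\begin{itemize}
\item[(a)] For each $y\in\Z^{n-1}$, some $h_l(y)\le0$. Indeed, if $F_l$ contains the vertex of the cube nearest to $y$, then no summand of $h_l(y)$ is positive.
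\item[(b)] For $j\ne k$ and all $l$, one has $h_l\bigl(\frac12(v_j+v_k)\bigr)\ge\frac12$. Indeed, one of $v_j,v_k$ lies outside $F_l$, and $h_l\ge1$ at that vertex.
\end{itemize}

Let $0<\eps<\frac12$, $c:=\frac12(v_1+v_2)$, and $f:=(c,\eps)$. Let $L$ be the set of all $(y,t)\in\R^{n-1}\times\R$ at which the $i+1$ functions
\[
g_0(y,t):=1+t,\qquad g_l(y,t):=h_l(y)-\Bigl(h_l(c)-\frac14\Bigr)\frac t\eps\quad(l\in[i])
\]
are nonnegative. We have $g_0(f)=1+\eps$ and $g_l(f)=\frac14$ for $l\in[i]$, so $f\in\intr(L)$. By (b), $h_l(c)-\frac14\ge\frac14$. An integer point $(y,t)\in\intr(L)$ would have $t\ge0$, and therefore $h_l(y)>0$ for all $l$, contrary to (a). Thus $L\in\cL_{i+1}^n$.

Take $z_0:=(0,-1)$ and $z_k:=(v_k,0)$ for $k\in[i]$. On the segments between these points, choose
\[
p_{jk}:=\tfrac12(z_j+z_k)\quad(1\le j<k\le i),\qquad p_{0k}:=\bigl((1-\eps)v_k,-\eps\bigr)\quad(k\in[i]).
\]
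For $l\in[i]$, the points of the first kind satisfy $g_l\ge\frac12$ by (b). Those of the second kind satisfy $g_l\ge h_l(c)-\frac14\ge\frac14$, since $(1-\eps)v_k$ lies in the cube. So $g_l\ge g_l(f)$ at all the chosen points. They also satisfy $g_0\ge1-\eps\ge(1-2\eps)g_0(f)$, and hence lie in $L_{2\eps}$ by \eqref{eq:shrink}. Lemma~\ref{lem:segments} yields
\begin{equation}\label{eq:gap}
\rho(\cL_i^n,\cL_{i+1}^n)\ge\rho_f(\cL_i^n,\cL_{i+1}^n)\ge\frac1{\eps\,i(i+1)}.
\end{equation}
Now let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Propositions~\ref{prop:upper} and~\ref{prop:lower}, and recall that $\Flt(n)\ge1$.
\end{proof}

In the last construction, $f$ moves with $\eps$. For $i\le n$ there is an example in which it stays fixed.

\begin{proposition}\label{prop:lower-fixed}
Let $f\in\Q^n\setminus\Z^n$. If $2\le i\le n$, then $\rho_f(\cL_i^n,\cL_{i+1}^n)=\infty$.
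\end{proposition}

\begin{proof}
The vector $f$ is a non-integer multiple of a primitive integer vector. After a unimodular transformation we may thus assume that $f=\varphi e_1$ with $0<\varphi<1$. Let $0<\eps<1$, and let $L\subseteq\R^n$ be the set on which the $i+1$ functions
\[
g_0(x):=x_1+\frac1\eps\sum_{\nu=2}^{i}x_\nu,\qquad g_l(x):=1-x_l+\frac1\eps\sum_{\nu=l+1}^{i}x_\nu\quad(l\in[i])
\]
are nonnegative. Their values at $f$ are $\varphi,1-\varphi,1,\ldots,1$, so $f\in\intr(L)$. For an integer point $x$, the inequalities $g_i(x)>0,\ldots,g_1(x)>0$ successively force $x_i\le0,\ldots,x_1\le0$, and then $g_0(x)\le0$. Thus $L\in\cL_{i+1}^n$.

Take $z_0:=0$ and $z_k:=e_k$ for $k\in[i]$. All these points lie in $L$. The segment $[z_0,z_1]$ contains $p_{01}:=f\in L_\eps$. For $j<k$ with $k\ge2$, let $p_{jk}:=(1-\eps)z_j+\eps z_k$. Then
\[
g_l(p_{jk})\ge\eps\,g_l(z_k)\ge1\quad\text{if }l<k,\qquad g_l(p_{jk})\ge(1-\eps)\,g_l(z_j)=1-\eps\quad\text{if }l\ge k.
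\]
Since $g_l(f)\le1$ for all $l$, we get $p_{jk}\in L_\eps$ from \eqref{eq:shrink}. Apply Lemma~\ref{lem:segments} with $\mu=\eps$, and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Combine Propositions~\ref{prop:upper-fixed} and~\ref{prop:lower-fixed}, and note that $q+n-2<nq\le4^{n-1}q$.
\end{proof}

\begin{remark}
For rational $\eps$, the instances $(R,f)$ in both constructions are rational, so the gaps occur for corner polyhedra. Moreover, if $\eps=1/q$ with $q\ge4$ even, the point $f$ in \eqref{eq:gap} has denominator $q$ and satisfies $\rho_f(\cL_i^n,\cL_*^n)\ge q/(i(i+1))$. Hence, for $n<i\le2^{n-1}$, the linear growth in $q$ in Theorem~\ref{thm:fixed} cannot be improved.\hfill$\diamond$
\end{remark}

\end{document}
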